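# On the number of pseudoconvex pieces of a fractional function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the least number of convex cells covering a convex body in $\mathbb R^n$ such that, on each cell, a given function is within $\varepsilon$ of a pseudoconvex one. For a quadratic function over a positive affine function, this number has order $\varepsilon^{-\kappa/2}$, where $\kappa$ is the largest number of negative eigenvalues of the Hessian restricted to a tangent space of a level set. This rule already fails for cubic numerators. On suitable convex bodies, a cubic polynomial whose Hessian has at most one negative eigenvalue can require the exponent $(\sqrt{2n}-6)/4$, and a quartic one the exponent $(n-2)/8$. Among $C^3$ functions without critical points whose restricted Hessian has exactly $\kappa$ negative eigenvalues everywhere, $1\le\kappa\le n-3$, the worst exponent lies between $(n+\kappa)/4-1$ and $(n+\kappa)/4$.

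**Key Words:** Pseudoconvexity, fractional programming, inertia, piecewise approximation.

**AMS subject classifications:** 26B25, 41A25, 90C26, 90C32

## 1 Introduction

When a fractional objective is not pseudoconvex, one may divide its domain into cells and replace it, on each cell, by a function whose local minima are global. Cambini, Crouzeix and Martein [2] determined when the ratio of a quadratic and an affine function is pseudoconvex on the whole halfspace where its denominator is positive. Their test counts negative eigenvalues and examines the sign of a trinomial. We ask how far such a count controls the number of cells when division is needed.

At a noncritical point, call *index* of $f$ the number of negative eigenvalues of its Hessian restricted to the hyperplane orthogonal to its gradient. The test of [2] rests on the condition that the index is zero. For the functions of [2], the same trinomial gives the exact order $\varepsilon^{-\kappa/2}$ of the number of cells, $\kappa$ being the largest index (Section 3). In particular the exponent does not depend on the dimension.

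Our main results show that this property is lost outside that class. Section 2 exhibits a rational function of constant index $\kappa$ which needs an exponent of at least $(n+\kappa)/4-1$. It also shows that no $C^3$ function of constant index $\kappa$, without critical points, needs more than $(n+\kappa)/4$. Section 4 shows that, with a single negative eigenvalue, the exponent is already unbounded among cubic polynomials. The lower bounds allow convex cells of any shape and arbitrary quasiconvex approximations.

The closest earlier work is that of Vavasis [12], who subdivides the negative eigenspace of a quadratic function with mesh $\sqrt\varepsilon$. Related upper estimates for d.c. decompositions are given in [11]. Lower bounds from incompatible points appear in [9] for mixed-integer convex models and in [5] for piecewise linear approximation. We also borrow convexification by a quadratic term [10], and Chazelle's method [4] of bounding the volume of each convex piece near a ruled surface. We know of no earlier lower bound for pseudoconvex pieces whose exponent grows with the dimension while the number of negative eigenvalues stays fixed.

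## 2 The main theorem

Let $K\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. A function $g$, differentiable near a convex set $D$, is pseudoconvex on $D$ if
$$x,y\in D,\quad g(y)<g(x)\ \Longrightarrow\ \nabla g(x)^T(y-x)<0 .$$
A convex set $D\subset K$ is an *$\varepsilon$-cell* of $f$ if $|f-g|\le\varepsilon$ on $D$ for some $g$ pseudoconvex on $D$. We denote by $N(f,K,\varepsilon)$ the least number of $\varepsilon$-cells covering $K$.

Throughout, $\varepsilon$ is small and $C$ stands for positive constants depending only on $f$ and $K$. In upper bounds it suffices to reach accuracy $C\varepsilon$.

Pseudoconvex functions are quasiconvex, so every $\varepsilon$-cell $D$ satisfies
$$x\pm h\in D\ \Longrightarrow\ f(x)\le\max\{f(x+h),f(x-h)\}+2\varepsilon. \tag{2.1}$$
Our lower bounds use only (2.1) and the convexity of $D$. We begin with an elementary one.

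**Proposition 2.1** *If $f$ is $C^2$ near $K$ and has index $\kappa$ at some noncritical point of $K$, then $N(f,K,\varepsilon)\ge C^{-1}\varepsilon^{-\kappa/2}$.*

**Proof** By continuity there are a noncritical interior point $x_0$ and a $\kappa$-dimensional subspace $T\perp\nabla f(x_0)$ on which $\nabla^2f(x_0)$ is negative definite. The implicit function theorem gives points
$$x(t)=x_0+t+\varphi(t)\nabla f(x_0),\qquad t\in T \text{ small},$$
with $f(x(t))=f(x_0)$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. The direction of $x(t)-x(t')$ is close to $T$. Hence the value of $f$ at the midpoint is at least $f(x_0)+C^{-1}|t-t'|^2$. By (2.1), parameters at mutual distance at least $C\sqrt\varepsilon$ require different cells. □

**Proposition 2.2** *Let $f$ be $C^3$ near $K$, with no critical point in $K$ and with index $\kappa$ at every point of $K$. Then $N(f,K,\varepsilon)\le C\varepsilon^{-(n+\kappa)/4}$.*

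**Proof** Let $P(x)$ be the orthogonal projector onto $\nabla f(x)^\perp$. The matrix $P(x)\nabla^2f(x)P(x)$ is Lipschitz on $K$ and has exactly $\kappa$ negative eigenvalues. By compactness these stay away from zero. The projector $\Pi(x)$ onto their eigenspaces is therefore Lipschitz, being an integral of the resolvent over a fixed contour. Decomposing a unit vector $h$ along $\nabla f(x)$ and its orthogonal hyperplane, we get
$$h^T\nabla^2f(x)h\ge-C|\Pi(x)h|^2-C|h^T\nabla f(x)|.$$

Put $r=\varepsilon^{1/4}$ and cover $K$ by at most $Cr^{-n}$ balls of radius $r$ centred in $K$. Let $x_0$ be one of the centres and $\Pi_0=\Pi(x_0)$. For $x\in K$ in that ball,
$$h^T\nabla^2f(x)h\ge-C_1\left(|\Pi_0h|^2+r^2+|h^T\nabla f(x)|\right), \tag{2.2}$$
where $C_1$ does not depend on the ball. This part of $K$ is covered by at most $Cr^{-\kappa}$ convex sets
$$D=\{x\in K:\ |x-x_0|\le r,\ |\Pi_0(x-x_0)-w|\le r^2\},$$
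with $w$ in the range of $\Pi_0$. Set $\Lambda=C_1+2C_1^2$ and
$$g(x)=f(x)+C_1|\Pi_0(x-x_0)-w|^2+\Lambda r^2|x-x_0|^2.$$
On $D$ we have $|g-f|\le C\varepsilon$ and $|\nabla g-\nabla f|\le2C_1r^2+2\Lambda r^3$. If $h$ is a unit vector orthogonal to $\nabla g(x)$ and $r<1/(2C_1)$, then (2.2) gives
$$h^T\nabla^2g(x)h\ge 2\Lambda r^2-C_1r^2-C_1(2C_1r^2+2\Lambda r^3)>0.$$
Thus, along any segment of $D$, the second derivative of $g$ is positive wherever the first vanishes. It follows that $g$ is pseudoconvex on $D$. □

We now construct a function for which this estimate is almost attained. Let $\kappa,\rho\ge1$ and write
$$x=(s,u,v,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{\kappa-1}\times\mathbb R^\rho\times\mathbb R^\rho .$$
Define
$$F(x)=s-|v|^2+|y|^2-\frac{(u+y^Tz)^2}{1+|z|^2}. \tag{2.3}$$
For $w\in\mathbb R$ put
$$G(w,x)=s+2wu+w^2-|v|^2+|y+wz|^2.$$
This is quadratic in $w$, and for every $w$
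$$F(x)=G(w,x)-\frac{\left(u+w+(y+wz)^Tz\right)^2}{1+|z|^2}. \tag{2.4}$$
So $F(x)=\min_wG(w,x)$, and the minimum is attained at $w(x)=-(u+y^Tz)/(1+|z|^2)$. We write increments as $h=(h_s,h_u,h_v,h_y,h_z)$.

**Proposition 2.3** *The function $F$ has no critical point. At every point its Hessian has exactly $\kappa$ negative eigenvalues, and its index is $\kappa$.*

**Proof** We have $\partial F/\partial s=1$. Put $w=w(x)$, $q=y+wz$ and $k=h_y+wh_z$. The formula $\nabla^2F=G_{xx}-G_{xw}G_{wx}/G_{ww}$ gives
$$\tfrac12h^T\nabla^2F(x)h=|k|^2-|h_v|^2-\frac{(h_u+q^Th_z+z^Tk)^2}{1+|z|^2}.$$
The linear forms being squared are independent, so there are exactly $\kappa$ negative eigenvalues. The expression does not involve $h_s$, and the condition $h\perp\nabla F(x)$ merely determines $h_s$. Hence the index is also $\kappa$. □

The function $F$ is constant along a family of $\rho$-dimensional flats whose directions vary. The next proof shows that a cell cannot be wide both along these flats and across them.

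**Proposition 2.4** *Let $K$ be any convex body in $\mathbb R^{2\rho+\kappa+1}$. Every $\varepsilon$-cell of $F$ in $K$ has volume at most $C\varepsilon^{(\rho+\kappa-1)/2}$.*

**Proof** Let $D$ be a cell of positive volume. By John's theorem [7], there are a point $x_0$ and an ellipsoid $E$ centred at the origin such that
$$x_0+2E\subset D,\qquad \operatorname{vol}E\ge C^{-1}\operatorname{vol}D.$$
In particular, $x\pm h\in D$ whenever $x\in x_0+E$ and $h\in E$.

We use the coordinates $(w,q,\sigma,v,z)$, where $w=w(x)$, $q=y+wz$ and $\sigma=s+2wu$. The inverse change of variables is
$$y=q-wz,\qquad u=-w-q^Tz,\qquad s=\sigma-2wu .$$
Its Jacobian has absolute value $1+|z|^2$, which is bounded on $K$. The coordinate $w$ is bounded as well. It therefore suffices to estimate, for each fixed $w$, the measure in the variables $(q,\sigma,v,z)$ of
$$\Sigma=\{x\in x_0+E:\ w(x)=w\}.$$
Assume $\Sigma\ne\emptyset$, and let $Y=\{h\in E: h_y+wh_z=0\}$. For $x\in\Sigma$ and $h\in Y$, identity (2.4) yields
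$$F(x\pm h)=F(x)\pm(h_s+2wh_u-2v^Th_v)-|h_v|^2-\frac{(h_u+q^Th_z)^2}{1+|z\pm h_z|^2}.$$
Together with (2.1), this gives
$$h_s+2wh_u=2v^Th_v\ \Longrightarrow\ |h_v|+|h_u+q^Th_z|\le C\sqrt\varepsilon. \tag{2.5}$$

Consider the two full-dimensional ellipsoids, centred at the origin,
$$\Omega=\{(h_s+2wh_u,\,h_v):h\in Y\}\subset\mathbb R^\kappa,$$
$$Z=\{h_z:\ h\in Y,\ h_s+2wh_u=0,\ h_v=0\}\subset\mathbb R^\rho.$$
We bound three sets in turn.

1. *The values of $q$.* Let $\zeta\in Z$, and choose a corresponding $h$. This $h$ satisfies the premise of (2.5) at every point of $\Sigma$. Comparing two such points, we obtain $|(q-q')^T\zeta|\le C\sqrt\varepsilon$. Hence the values of $q$ on $\Sigma$ lie in a translate of $C\sqrt\varepsilon\,Z^\circ$, where $Z^\circ$ is the polar ellipsoid.

2. *The values of $(\sigma,v)$ for fixed $q$.* If $x,x'\in\Sigma$ have the same $q$, then $(x-x')/2\in Y$. These values thus lie in a translate of $2\Omega$. By (2.5), applied at one point of $\Sigma$, a central hyperplane section of $\Omega$ has diameter at most $C\sqrt\varepsilon$. A central section is the largest among parallel ones, and $\Omega$ has diameter at most $C$. Therefore $\operatorname{vol}\Omega\le C\varepsilon^{(\kappa-1)/2}$.

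3. *The values of $z$ for fixed $(q,\sigma,v)$.* Taking half-differences again, we see that they lie in a translate of $2Z$.

By Fubini's theorem, the measure of $\Sigma$ is at most
$$C\varepsilon^{\rho/2}\operatorname{vol}Z^\circ\cdot\varepsilon^{(\kappa-1)/2}\cdot\operatorname{vol}Z.$$
For an ellipsoid centred at the origin, $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ$ depends only on the dimension. The result follows. □

**Theorem 2.1** *Let $1\le\kappa\le n-3$ and let $K\subset\mathbb R^n$ be any convex body.*

*i) Every function $f$ which is $C^3$ near $K$, has no critical point in $K$ and has index $\kappa$ throughout $K$ satisfies*
$$N(f,K,\varepsilon)\le C\varepsilon^{-(n+\kappa)/4}.$$

*ii) There is a quartic polynomial over a positive quadratic polynomial, without critical points and of index $\kappa$ throughout $\mathbb R^n$, for which*
$$N(f,K,\varepsilon)\ge C^{-1}\varepsilon^{-\left(\frac{n+\kappa}4-1\right)}.$$

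**Proof** Part i) is Proposition 2.2. For ii), take $f=F$ with $\rho=\lfloor(n-\kappa-1)/2\rfloor$. If one variable is left over, let $f$ be independent of it. This does not change the index, and any cover of $K$ induces a cover of a section through an interior point on which that variable is constant. Proposition 2.4 gives the exponent $(\rho+\kappa-1)/2$, which is at least $(n+\kappa)/4-1$. □

**Remark 2.1** *The theorem concerns subdivisions of the domain, and is not a lower bound for all optimization methods. For $\kappa=1$, each $G(w,\cdot)$ is a convex quadratic function, and by (2.4) the minimum of $C\varepsilon^{-1/2}$ of them is within $\varepsilon$ of $F$ on $K$. A one-parameter search thus has exponent $1/2$, while every subdivision into $\varepsilon$-cells has exponent at least $(n-3)/4$.*

## 3 The exponent of a quadratic fractional function

In this section
$$f(x)=\frac{p(x)}{d(x)}=\frac{\frac12x^TAx-a^Tx+\alpha}{b^Tx+\beta},$$
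where $A$ is symmetric, $b\ne0$ and $f$ is not constant. The convex body $K$ lies in $X=\{d>0\}$ and may contain critical points. Let $\nu$ be the number of negative eigenvalues of $A$, and let $\kappa$ be the largest index of $f$ at the noncritical points of $K$.

When $A\bar x=a$ and $Ac=b$ are solvable, we use the trinomial of [2],
$$R(\lambda)=\lambda^2b^Tc+2\lambda d(\bar x)-2p(\bar x).$$
With $y=x-\bar x$, it satisfies
$$2\big(p(x)-\lambda d(x)\big)=(y-\lambda c)^TA(y-\lambda c)-R(\lambda). \tag{3.1}$$

The following is the argument of [2, Propositions 2.1–2.3], applied to arbitrary $\nu$.

**Proposition 3.1** *We have $\kappa=\nu-1$ if $a,b\in A(\mathbb R^n)$ and $R\le0$ on $f(K)$. Otherwise $\kappa=\nu$.*

**Proof** Put $v=d(x)\nabla f(x)=Ax-a-f(x)b$. On $v^\perp$, the forms $d(x)\nabla^2f(x)$ and $A$ agree. For $v\neq0$, the restriction of $A$ to $v^\perp$ has $\nu-1$ negative eigenvalues if $v=Au$ with $u^Tv\le0$, and $\nu$ otherwise [3]. Hence $\kappa=\nu-1$ exactly when such a $u$ exists at every point of $K$; at critical points take $u=0$.

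Since $f$ takes two different values on $K$, the inclusion $v\in A(\mathbb R^n)$ holds throughout $K$ exactly when $a,b\in A(\mathbb R^n)$. In that case we may take $u=y-f(x)c$, and (3.1) gives $u^Tv=R(f(x))$. □

**Proposition 3.2** *If $\kappa=\nu-1$, one of the following holds:*

*i) there is an affine map $W:\mathbb R^n\to\mathbb R^{\nu-1}$ such that $f+|W|^2/d$ is convex on $X$;*

*ii) there is an affine map $U:\mathbb R^n\to\mathbb R^\nu$ such that $p-\lambda d+|U|^2\ge0$ on $\mathbb R^n$ for all $\lambda\in f(K)$.*

**Proof** Put $d_0=d(\bar x)$ and $p_0=p(\bar x)$, so that $p=\frac12y^TAy+p_0$ and $d-d_0=b^Ty$. If $b^Tc\ne0$, let $A_0=A-bb^T/(b^Tc)$. Then $A_0c=0$, and $A_0$ has $\nu$ or $\nu-1$ negative eigenvalues according as $b^Tc$ is positive or negative.

1. $b^Tc>0$. Let $A_0^-$ be the negative part of $A_0$, and choose $U$ with $|U|^2=\frac12y^TA_0^-y$. Since $A_0^-c=0$ and $A+A_0^-$ is positive semidefinite, ii) follows from (3.1) and $R\le0$.

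2. $b^Tc<0$. Put $\gamma=-1/(2b^Tc)$ and $\Delta=d_0^2+2p_0b^Tc$. Splitting $A_0$ into its positive and negative parts, we obtain
$$p=|V|^2-|W|^2+\psi, \tag{3.2}$$
where $V,W$ are affine, $W$ has $\nu-1$ components and $\psi=-\gamma d^2+2\gamma d_0d-\gamma\Delta$.

   (a) If $\Delta\le0$, then $\psi/d$ and $|V|^2/d$ are convex, and i) holds.

   (b) If $\Delta>0$, the interval $f(K)$ lies in one of the two half-lines $|\lambda-2\gamma d_0|\ge2\gamma\sqrt\Delta$ on which $R\le0$. Take $\sigma=\sqrt\Delta$ for the lower half-line and $\sigma=-\sqrt\Delta$ for the upper one. With $\lambda_0=2\gamma(d_0-\sigma)$ and $\mu=-\gamma(d-\sigma)$, we have
$$\psi-\lambda_0d=(d-\sigma)\mu,\qquad\sigma\ne0,\qquad(\lambda_0-\lambda)\sigma\ge0\quad\text{for }\lambda\in f(K). \tag{3.3}$$

3. $b^Tc=0$. Choose $e$ with $b^Te=1$, and add a multiple of $c$ so that $e^TAe=0$. On the plane spanned by $c$ and $e$, the form $A$ has one positive and one negative eigenvalue. Splitting off this plane gives (3.2), now with $\psi=(d-d_0)\ell+p_0$ and $\ell=e^TAy$.

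   (a) If $d_0=0$, then $R\le0$ means $p_0\ge0$. So $\psi/d=\ell+p_0/d$ is convex, and i) holds.

   (b) If $d_0\ne0$, then (3.3) holds with $\sigma=d_0$, $\lambda_0=p_0/d_0$ and $\mu=\ell-\lambda_0$.

It remains to deduce ii) from (3.2) and (3.3). Let $U_0=\theta(d-\sigma)-\mu/(2\theta)$. Then
$$\psi-\lambda d+U_0^2\ \ge\ \theta^2(d-\sigma)^2+(\lambda_0-\lambda)d\ \ge\ (\lambda_0-\lambda)\sigma-\frac{(\lambda_0-\lambda)^2}{4\theta^2}.$$
The right side is nonnegative on $f(K)$ once $4\theta^2|\sigma|\ge\max_{f(K)}|\lambda_0-\lambda|$. Take $U=(W,U_0)$. □

**Theorem 3.1** *With $\kappa$ given by Proposition 3.1,*
$$C^{-1}\varepsilon^{-\kappa/2}\le N(f,K,\varepsilon)\le C\varepsilon^{-\kappa/2}.$$

**Proof** The lower bound is Proposition 2.1. For the upper bound there are three cases.

- $\kappa=\nu$. As in [12], choose a linear map $U$ with $\nu$ components such that $p+|U|^2$ is convex. Cover $K$ by the sets $K\cap\{|U-w|\le\sqrt\varepsilon\}$, with $w$ in a $\sqrt\varepsilon$-net of $U(K)$. On each, use $(p+|U-w|^2)/d$. This is pseudoconvex, being a convex function over a positive affine one.

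- Case i) of Proposition 3.2. Use the sets $K\cap\{|W-wd|\le\sqrt\varepsilon\,d\}$, with $w$ in a $\sqrt\varepsilon$-net of $(W/d)(K)$, and the convex functions $f+|W-wd|^2/d$.

- Case ii) of Proposition 3.2. Write $f(K)=[\lambda_1,\lambda_2]$ and $P_\lambda=p-\lambda d+|U|^2$. For $\lambda\in f(K)$ this quadratic function is nonnegative, so both $P_\lambda$ and $\sqrt{P_\lambda}$ are convex. The set $K\cap\{U=0\}$ is one cell, since there $f=(p+|U|^2)/d$.

  The rest of $K$ is covered by at most $C\varepsilon^{-(\nu-1)/2}$ convex sets
  $$D=K\cap\{L>0,\ |U|\le L\},\qquad L=\sqrt{1+\varepsilon}\;e^TU,$$
  with $e$ in a net of the unit sphere of $\mathbb R^\nu$. On $D$, the function $g=(p+|U|^2-L^2)/d$ satisfies $f-C\varepsilon\le g\le f$.

  Let $x,x'\in D$, with $\lambda=g(x)>\lambda_1$ and $g(x')<\lambda$. The convex function $\sqrt{P_\lambda}-L$ vanishes at $x$ and is negative at $x'$. Its gradient at $x$ equals $d(x)\nabla g(x)/(2L(x))$, whence $\nabla g(x)^T(x'-x)<0$. Consequently
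  $$\lambda_1+\sqrt{\max\{g-\lambda_1,0\}^2+\varepsilon^2}$$
  is pseudoconvex on $D$, and it is within $C\varepsilon$ of $f$. □

**Example 3.1** For the function of [2, Example 3.2], we have $\nu=1$ and $R(\lambda)=20-2\alpha-(\lambda-3)^2$. It is pseudoconvex on $X$ exactly when $\alpha\ge10$. For $\alpha<10$, the number of cells has order $\varepsilon^{-1/2}$ if $f(K)$ meets the interval $|\lambda-3|<\sqrt{20-2\alpha}$. Otherwise it stays bounded as $\varepsilon\to0$.

## 4 Cubic and quartic numerators

The denominator in (2.3) is not affine. We now show that Theorem 3.1 fails even for a constant denominator, as soon as the numerator has degree three. The examples have the form
$$f(x,t)=g(x)+|t|^2,\qquad (x,t)\in K=K_0\times[1,2]^l, \tag{4.1}$$
and so have no critical point in $K$.

Say that a finite subset of $K_0$ is *$\omega$-bent* if its convex hull contains an affinely parametrized segment $x(\tau)$, $0\le\tau\le1/6$, along which $g(x(\tau))=-\omega\varphi(\tau)$. Here $\varphi(\tau)$ is either $\tau^2(1-2\tau)$ or $\tau^2(1-\tau)^2$.

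**Lemma 4.1** *Let $k\in\{2,3\}$. Let $V\subset K_0$ be a finite set each of whose $k$-element subsets is $\omega$-bent for some $\omega\ge1440\,\varepsilon$. Then the function (4.1) satisfies*
$$N(f,K,\varepsilon)\ge C^{-1}\min\{|V|,\ \varepsilon^{-l/(2k)}\}.$$

**Proof** Put $\delta=5\varepsilon$. Choose $T\subset[1,2]^l$ with $|T|\ge C^{-1}\varepsilon^{-l/2}$ and with squared mutual distances at least $128\delta$. We first show that no cell contains $S\times\{t,t'\}$, where $S\subset V$ has $k$ elements and $t\ne t'$ belong to $T$.

Such a cell would contain $\operatorname{conv}S\times[t,t']$. Define $\tau_0\le1/6$ by $\omega\tau_0^2=8\delta$. Let $g_0,g_*,g_1$ be the values of $g(x(\tau))$ at $0,\tau_0/2,\tau_0$. For either choice of $\varphi$,
$$g_*-\frac{g_0+g_1}2\ge\omega\Big(\frac{\tau_0^2}4-\frac{3\tau_0^3}4\Big)\ge\delta,\qquad|g_1-g_0|\le8\delta.$$
Let $t(\theta)=t+\theta(t'-t)$, $Q(\theta)=|t(\theta)|^2$ and $\Lambda=|t'-t|^2$. Since $Q''=2\Lambda$, we have $|Q'(\theta_0)|\ge\Lambda/2$ for some $\theta_0\in\{1/4,3/4\}$. Define $\eta$ by $Q'(\theta_0)\eta=(g_0-g_1)/2$. Then
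$$|\eta|\le8\delta/\Lambda\le1/16,\qquad\Lambda\eta^2\le\delta/2.$$
At both points $(x(0),t(\theta_0-\eta))$ and $(x(\tau_0),t(\theta_0+\eta))$, the value of $f$ is
$$\frac{g_0+g_1}{2}+Q(\theta_0)+\Lambda\eta^2.$$
At their midpoint it is $g_*+Q(\theta_0)$, which is larger by at least $\delta/2>2\varepsilon$. This contradicts (2.1).

We conclude with the counting argument of Kővári, Sós and Turán [8]. Suppose that $N$ cells cover $K$. If $kN\ge|V|$ we are done. Otherwise keep $kN$ points of $V$, and assign each pair $(x,t)$, with $x$ among them and $t\in T$, to a cell containing it.

For fixed $t$, let $n_i$ points be assigned to cell $i$. The number of pairs $(i,S)$, where $S$ is a $k$-element set assigned to cell $i$, is
$$\sum_i\binom{n_i}k\ge\sum_i(n_i-k+1)=N.$$
By the first part, no pair $(i,S)$ occurs for two values of $t$. There are at most $N(kN)^k$ such pairs in all, so $|T|\le(kN)^k$. □

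**Theorem 4.1** *In each of the following cases there are a convex body $K\subset\mathbb R^n$ and a polynomial $f$, with no critical point in $K$, whose Hessian has at most one negative eigenvalue at each point of $K$:*

*i) $n\ge12$, $f$ is cubic, and $N(f,K,\varepsilon)\ge C^{-1}\varepsilon^{-(\sqrt{2n}-6)/4}$;*

*ii) $n\ge3$, $f$ is quartic, and $N(f,K,\varepsilon)\ge C^{-1}\varepsilon^{-(n-2)/8}$.*

**Proof** i) Let $m\ge3$ be the largest integer with $m(m+5)/2\le n$. Then $m>\sqrt{2n}-7/2$. In (4.1), take
$$K_0=\{Y \text{ symmetric } m\times m:\ Y\succeq0,\ \operatorname{tr}Y\le1\},\qquad g(Y)=-e_3(Y),$$
where $e_3(Y)$ is the sum of the principal minors of order three. This leaves $l=n-m(m+1)/2\ge2m$.

The function $e_3^{1/3}$ is concave on positive definite matrices [6]. At such matrices, $\nabla^2g$ is therefore positive semidefinite on the hyperplane orthogonal to $\nabla g$. It has at most one negative eigenvalue there and, by continuity, on all of $K_0$. The same holds for $\nabla^2f$ on $K$.

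Let $v_1,v_2,v_3$ be unit vectors with Gram determinant $\omega$. The Cauchy–Binet formula gives
$$e_3\big((1-2\tau)v_1v_1^T+\tau v_2v_2^T+\tau v_3v_3^T\big)=\omega\tau^2(1-2\tau).$$
Thus the three matrices $v_iv_i^T$ form an $\omega$-bent set.

We find many vectors with all these determinants large by the deletion method [1]. For independent uniform unit vectors, $\omega=\xi\xi'$, where $\xi$ is the squared distance from $v_2$ to $\mathbb Rv_1$ and $\xi'$ is the squared distance from $v_3$ to the span of $v_1,v_2$. These variables are independent, with laws $\mathrm{Beta}(\frac{m-1}2,\frac12)$ and $\mathrm{Beta}(\frac{m-2}2,1)$. Hence
$$\Pr(\omega<1440\,\varepsilon)\le(1440\,\varepsilon)^{(m-2)/2}\;\mathbb E\,\xi^{-(m-2)/2}=:\pi_\varepsilon,$$
and the expectation is finite.

Draw $M=\lfloor\pi_\varepsilon^{-1/2}\rfloor$ vectors. The expected number of triples with $\omega<1440\,\varepsilon$ is at most $M^3\pi_\varepsilon/6\le M/6$. Take an outcome with at most this many, and delete one vector from each such triple. The remaining matrices $vv^T$ form a set $V$ as in Lemma 4.1, with $k=3$ and $|V|\ge C^{-1}\varepsilon^{-(m-2)/4}$. Since $l/6\ge(m-2)/4$, the lemma gives the exponent $(m-2)/4>(\sqrt{2n}-6)/4$.

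ii) Put $m=\lfloor(n+1)/2\rfloor$ and $l=n-m\ge m-1$. Let $K_0$ be the unit ball of $\mathbb R^m$ and $g(x)=-(1-|x|^2)^2$. The matrix
$$\nabla^2g(x)=4(1-|x|^2)I-8xx^T$$
has at most one negative eigenvalue on $K_0$. For unit vectors $x_1,x_2$,
$$g\big((1-\tau)x_1+\tau x_2\big)=-|x_1-x_2|^4\,\tau^2(1-\tau)^2.$$
Let $V$ be a subset of the unit sphere with mutual distances at least $(1440\,\varepsilon)^{1/4}$ and with $|V|\ge C^{-1}\varepsilon^{-(m-1)/4}$. Lemma 4.1 with $k=2$ gives the exponent $(m-1)/4\ge(n-2)/8$. □

**Remark 4.1** *Among ratios of a polynomial and a positive affine function, degree two is therefore the largest degree of the numerator for which the index bounds the exponent independently of the dimension. The polynomial examples use particular bodies with curved boundaries, whereas the rational example of Theorem 2.1 works on every convex body. We have not determined the worst exponent within the interval of length one left by Theorem 2.1, nor whether the exponent of a cubic of index at most one can grow linearly with $n$.*

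## References

[1] N. Alon and J. H. Spencer, *The Probabilistic Method*, Wiley, 1992.

[2] A. Cambini, J.-P. Crouzeix and L. Martein, On the pseudoconvexity of a quadratic fractional function, Report n. 189, Department of Statistics and Applied Mathematics, University of Pisa, 2000; also in *Optimization*, Vol. 51, pp. 677–687, 2002. Numbered statements refer to the report.

[3] Y. Chabrillac and J.-P. Crouzeix, Definiteness and semidefiniteness of quadratic forms revisited, *Linear Algebra and its Applications*, Vol. 63, pp. 283–292, 1984.

[4] B. Chazelle, Convex partitions of polyhedra: a lower bound and worst-case optimal algorithm, *SIAM Journal on Computing*, Vol. 13, pp. 488–507, 1984.

[5] A. Duguet, S. U. Ngueveu and F. Lamothe, On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint, arXiv:2609.28794, 2026.

[6] L. Gårding, An inequality for hyperbolic polynomials, *Journal of Mathematics and Mechanics*, Vol. 8, pp. 957–965, 1959.

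[7] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, Interscience, pp. 187–204, 1948.

[8] T. Kővári, V. T. Sós and P. Turán, On a problem of K. Zarankiewicz, *Colloquium Mathematicum*, Vol. 3, pp. 50–57, 1954.

[9] M. Lubin, J. P. Vielma and I. Zadik, Mixed-integer convex representability, *Mathematics of Operations Research*, Vol. 47, pp. 720–749, 2022.

[10] C. D. Maranas and C. A. Floudas, Global minimum potential energy conformations of small molecules, *Journal of Global Optimization*, Vol. 4, pp. 135–170, 1994.

[11] F. M. Pirani, DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319, 2026.

[12] S. A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Mathematical Programming*, Vol. 57, pp. 279–311, 1992.
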